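# Domain Generalization from Finite Target Samples: An Exact Error Floor and a Capacity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In domain generalization, a model trained on $N$ source samples of size $n$ has to predict in a new domain of which it sees $m$ unlabeled points. Holzleitner, Pereverzyev and Zellinger assume that the regression function depends linearly on the kernel mean embedding of the input marginal, and they bound an idealized risk in which $m=\infty$. We determine how far such bounds extend to finite $m$, when the model is compared with the best predictor that sees the same $m$ points. For all finite $N$ and $n$, the minimax excess risk is at least $(V_0-o(1))/m$ with an explicit constant $V_0$, even if the operator is known. Evaluating a learned operator at the empirical embedding attains this constant. If the source distributions are known exactly, a floor of order $1/m$ persists until $N=e^{\theta^*m}$, where $\theta^*$ is the capacity of a Poisson channel. We find the exact constant below this threshold and the exact exponent above it. For $s$-smooth marginals in dimension $d$, the threshold moves to $\log N\asymp m^{d/(2s+d)}$.

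## 1 Introduction

In domain generalization (Blanchard et al., 2011, 2021), a learner receives labeled samples from $N$ source distributions. It then has to predict labels under a new target distribution, of which it observes only $m$ unlabeled inputs.

Holzleitner et al. (2023) approach this task by functional regression. They learn a linear operator that maps the embedded input marginal of a domain to its regression function, and they state an excess risk bound that decays polynomially in $N$. This risk is *idealized*: the operator is evaluated at the exact target marginal, which the learner never has.

This work is about the risk that is actually incurred. We ask *whether a learner can approach the best predictor based on $m$ target points, and how many source domains this takes.*

Both the learner and the best predictor are limited by the target sample, so one might expect its effect to cancel in the excess risk. We show that, in the worst case, none of it cancels to leading order. A marginal can carry a fine pattern that identifies its domain. The best predictor can read this pattern, and the learner cannot. Our contributions are the following:

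- We prove a lower bound of order $1/m$ that holds for every finite amount of source data, and we determine its exact constant.
- For exactly known sources, we locate the number of domains at which this floor disappears. We compute the constant below the threshold, and the minimax risk up to polynomial factors in $m$ above it.
- We give an algorithm that attains these limits. Above the threshold it does not use the linear model, and knowing the operator would not improve its exponent.
- We show that superpolynomially many domains remain necessary for smooth marginals, and we find the order of their logarithm.

## 2 Background on Domain Generalization

### 2.1 Domain Generalization

Let $\mathcal X=[0,1]^d$ and $\mathcal Y=[-1,1]$. The sources $P^{(1)},\dots,P^{(N)}$ and the target $P$ are distributions on $\mathcal X\times\mathcal Y$, drawn independently from a meta-distribution $E$. The learner observes an i.i.d. sample $(x^{(i)}_j,y^{(i)}_j)_{j=1}^n$ from each source. We write $n=\infty$ if it is given the source distributions themselves.

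Given $P$, let $x_1,\dots,x_m\sim P_{\mathcal X}$ and $(x,y)\sim P$ be independent, and put $z=(x_1,\dots,x_m,x)$. The learner returns a *rule* $g:\mathcal X^{m+1}\to\mathbb R$, whose risk is
$$
\mathcal E^m(g)=\mathbb E\,(g(z)-y)^2 .
$$
In the idealized risk $\mathcal E^\infty$, the rule receives $P_{\mathcal X}$ in place of $x_1,\dots,x_m$. Both risks go back to Blanchard et al. (2011, 2021), who prove universal consistency of a kernel method.

### 2.2 Functional Regression

Let $\mu_{P_{\mathcal X}}=\int k(\cdot,x')\,dP_{\mathcal X}(x')$ be the mean embedding for a kernel $k$, and let $f_P$ be the regression function of $P$. The Ansatz of Holzleitner et al. (2023) is
$$
f_P=G\mu_{P_{\mathcal X}}+\varepsilon,\qquad (G\mu)(x)=\int\beta(x,u)\mu(u)\,du, \tag{1}
$$
with centered noise $\varepsilon$ independent of $P_{\mathcal X}$. Under further assumptions, they bound the excess idealized risk by $O(N^{-1/(1+c_6)})$, where $c_6\le1$ is an effective dimension exponent.

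The same idealization is common in neighboring problems. Rates for distribution regression (Szabó et al., 2016; Bachoc et al., 2023) refer to an exactly known test distribution. The minimax rates of Yan and Yao (2026) for discretely observed functional data refer to a fully observed test curve.

### 2.3 Empirical Bayes and Random Coding

Competing with the minimizer of $\mathcal E^m$ is an empirical Bayes problem (Robbins, 1956) whose parameter is a density. For bounded scalar Gaussian or Poisson parameters, the regret is of order $1/N$ up to logarithms (Jiang and Zhang, 2009; Polyanskiy and Wu, 2021). In linear regression, Raventós et al. (2023) contrast the Bayes predictor for a finite pool of tasks with the one for the prior that generated the pool. Our lower bounds exploit the same contrast.

We borrow several further ideas. Hiding information on a fine partition is the classical route to slow rates (Devroye, 1982). We combine it with Shannon's random coding argument and with the rapidly switching two-level signals that are optimal for the Poisson channel (Kabanov, 1978; Davis, 1980). Lemma 2 is a squared-error version of the truncation argument of Chatterjee and Diaconis (2018) for importance sampling. Our exponent has the form of the soft covering exponent for i.i.d. codebooks (Hayashi, 2006; Bastani Parizi et al., 2017). Here, however, it has to hold for every meta-distribution and against every learner.

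## 3 Problem

Fix a class $\mathcal G$ of operators and constants $0<a<1<b$. Let $\mathcal P$ be the set of probability densities $p$ on $\mathcal X$ with $a\le p\le b$. We study
$$
R(N,n,m)=\inf_{\widehat g}\ \sup_E\ \mathbb E\Big[\mathcal E^m(\widehat g)-\inf_g\mathcal E^m(g)\Big].
$$
The infimum is over all, possibly randomized, learners. The supremum is over all $E$ that satisfy Eq. (1) with some $G\in\mathcal G$ and have marginals in $\mathcal P$. The class $\mathcal G$ may consist of a single operator, which is then known to the learner.

A direct extension of the bound of Holzleitner et al. (2023) would give $R(N,m,m)\to0$ as $N\to\infty$. The first question is whether this holds. If it fails, the second question is what source information would remove the obstruction.

## 4 Summary of Results

### 4.1 Variance and Capacity

The *profile* of $G$ is $h_G(x,x')=\int\beta(x,u)k(u,x')\,du$, so that $G\mu_p(x)=\int h_G(x,x')p(x')\,dx'$. The variance caused by a single target point is
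$$
V(G,p)=\frac12\iiint\big(h_G(x,x')-h_G(x,x'')\big)^2p(x)p(x')p(x'')\,dx\,dx'\,dx''. \tag{2}
$$
With $\rho=(1-a)/(b-a)$, define
$$
\Lambda(t)=\log\big(\rho b^{1+t}+(1-\rho)a^{1+t}\big),\qquad
\theta^*=\Lambda'(0)=\rho\, b\log b+(1-\rho)\,a\log a .
$$
The number $\theta^*$ is the capacity of a Poisson channel whose intensity lies in $[a,b]$ and has mean one.

Write $\mathrm{KL}(p)=\int p\log p$. Bounding $u\log u$ by its chord over $[a,b]$ shows that $\mathrm{KL}(p)\le\theta^*$ on $\mathcal P$, with equality if $p$ takes only the values $a$ and $b$. For $0\le\theta\le\theta^*$, let
$$
V_\theta=\sup\big\{V(G,p):\ G\in\mathcal G,\ p\in\mathcal P,\ \mathrm{KL}(p)\le\theta^*-\theta\big\}.
$$
In particular, $V_0$ is the unconstrained supremum.

### 4.2 New Algorithm

We use two rules and a test that chooses between them.

1. *Linear rule.* Let $\widehat G\in\mathcal G$ minimize, up to $1/N$,
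$$
\frac1N\sum_{i=1}^N\big(y_1^{(i)}-h_G(x_1^{(i)},x_2^{(i)})\big)\big(y_1^{(i)}-h_G(x_1^{(i)},x_3^{(i)})\big). \tag{3}
$$
Using distinct points makes this an unbiased estimate of the idealized risk, cf. Yan and Yao (2026). As in Holzleitner et al. (2023), evaluate the learned operator at the empirical embedding:
$$
g_{\rm lin}(z)=\frac1m\sum_{j=1}^m h_{\widehat G}(x,x_j).
$$

2. *Likelihood rule,* for $n=\infty$. With the source densities $p_i$ and the notation $p(z)=p(x_1)\cdots p(x_m)p(x)$, put
$$
g_{\rm lik}(z)=\frac{\sum_i p_i(z)f_{P^{(i)}}(x)}{\sum_i p_i(z)} .
$$

3. *Choice,* for $N\approx e^{\theta m}$. Compute a coarse histogram $\widehat p$ of $x_1,\dots,x_m$. Use $g_{\rm lin}$ if $\mathrm{KL}(\widehat p)\le\theta^*-\theta+2\epsilon$, with a small margin $\epsilon>0$. Otherwise use $g_{\rm lik}$.

### 4.3 Error Bounds

Under the assumptions of Subsection 5.2, the following holds as $m\to\infty$:
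$$
\begin{aligned}
m\,R(N,n,m)&\to V_0 &&\text{if } 3\le n<\infty,\ N/m^2\to\infty,\\
m\,R(N,\infty,m)&\to V_\theta &&\text{if } \tfrac1m\log N\to\theta\in(0,\theta^*),\\
-\tfrac1m\log R(N,\infty,m)&\to\max_{0\le t\le1}\big(t\theta-\Lambda(t)\big)>0 &&\text{if } \tfrac1m\log N\to\theta>\theta^*.
\end{aligned}
$$
In the first line, $N$ and $n$ may grow arbitrarily fast. Since $V_\theta\ge V_{\theta^*}>0$, the limit of $mR(N,\infty,m)$ jumps to zero at $\theta^*$. The position of the jump depends only on $a$ and $b$.

*Remark 1.* The constraint in $V_\theta$ has a simple meaning. Each target point carries at most $\theta^*$ units of information. A coarse shape $p$ uses $\mathrm{KL}(p)$ of them, and the rest is available for a fine pattern. If the rest exceeds $\theta$, the patterns can distinguish more domains than the learner has seen.

## 5 Finite Sample Error Bounds

This section states the assumptions, the auxiliary results and the theorems. The proofs are given in Section 8.

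### 5.1 Notation

Constants $c,C>0$ may change from line to line and never depend on $N,n,m$ or $E$. We write $f_p=G\mu_p$. If the target density $p$ has law $\Gamma$, then $z$ has density $q(z)=\int p(z)\,d\Gamma(p)$, and we put $L=p(z)/q(z)$.

The best rule is $g^*(z)=\mathbb E[y\mid z]$, which under Eq. (1) equals $\mathbb E[f_p(x)\mid z]$. Define
$$
\mathrm{err}_\Gamma(g)=\mathbb E\,(g(z)-f_p(x))^2,\qquad \mathrm{mmse}(\Gamma)=\inf_g\mathrm{err}_\Gamma(g).
$$
Then
$$
\mathcal E^m(g)-\mathcal E^m(g^*)=\mathbb E\,(g-g^*)^2=\mathrm{err}_\Gamma(g)-\mathrm{mmse}(\Gamma). \tag{4}
$$

In all lower bounds we fix one $G\in\mathcal G$ and use labels $y\in\{-1,1\}$ with mean $f_p(x)$. Thus $\varepsilon=0$, and $\Gamma$ determines $E$. There we also clip all rules to $[-1,1]$, which cannot increase their risk. A *step function* is constant on the cubes of some dyadic grid.

### 5.2 Assumptions

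**Assumptions from Related Works**

- **(M1)** *Linear model:* Eq. (1) holds with some $G\in\mathcal G$.
- **(M2)** *Comparable marginals:* almost surely, $P_{\mathcal X}$ has a density in $\mathcal P$. This is assumption (B1) of Holzleitner et al. (2023), with $a=(c^*)^{-2}$ and $b=c_*^2$.

**Our Assumptions**

- **(G1)** *Regularity:* the profiles $h_G$, $G\in\mathcal G$, lie in a ball of a reproducing kernel Hilbert space $\mathcal H$ with a continuous kernel on $\mathcal X^2$. In particular, they are uniformly bounded and equicontinuous.
- **(G2)** *Range:* $|G\mu_p|\le1$ for all $G\in\mathcal G$ and $p\in\mathcal P$.
- **(G3)** *Marginals matter:* $h_G(x,\cdot)$ is nonconstant for some $G\in\mathcal G$ and some $x$. Equivalently, $V_{\theta^*}>0$.

*Remark 2.* Assumption (G1) holds if the slopes lie in a ball of $\mathcal H_{k'}\otimes\mathcal H_k$ for continuous kernels $k'$ and $k$. If $k$ is universal, our hard instances then satisfy (A1)–(A6) of Holzleitner et al. (2023) with uniform constants. For (A5), note that their operator $T_k$ is dominated by $bG_k^3$, where $G_k$ is the integral operator of $k$.

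We do not impose their (B2)–(B4). Assumption (B4) concerns the bias of their particular estimator. Assumption (B2) asks a compact operator on $L^2(\mathcal X)$ to be coercive, which is impossible. Assumption (B3) asks $e=G(\widehat\mu-\mu_p)$ to be independent of the empirical embedding $\widehat\mu$. This gives $0=\mathbb E\langle e,G\widehat\mu\rangle=\mathbb E\|e\|^2$, so it excludes every operator for which marginals matter.

### 5.3 Preliminaries

The first three lemmas serve the upper bounds.

**Lemma 1.** *Let $\Psi_j,\Psi_j'$, $j\le K$, be random elements of $\mathcal H$ with norms bounded by a constant, and let $y$ be a random variable with $|y|\le1$. Consider the loss $(y-\langle h_G,\Psi_j\rangle)(y-\langle h_G,\Psi'_j\rangle)$. Minimizing its average over $N$ independent copies, over $j\le K$ and $G\in\mathcal G$ and up to $1/N$, gives an expected excess loss of at most $C\sqrt{\log(2K)/N}$.*

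**Lemma 2.** *Under (M2), for every measurable $A\subset\mathcal X^{m+1}$,*
$$
\mathbb E\big[(g_{\rm lik}-g^*)^2\,1_A(z)\big]\le36\,\mathbb E\big[\min(1,L/N)\,1_A(z)\big].
$$

The coordinates of $z$ are dependent under $q$, so the moments of $L$ do not factorize. The next lemma shows that this costs at most a factor of order $m$.

**Lemma 3.** *Under (M2), $\mathbb E L^t\le Cm\,e^{(m+1)\Lambda(t)}$ for all $t\in[0,1]$, where $C$ depends only on $a$ and $b$.*

By Eq. (4), a lower bound needs a large error for the learner and a small error for the best rule. The next two lemmas concern the learner.

**Lemma 4.** *Let $\bar p\in\mathcal P$ and $0<\epsilon<1/2$. Let $1,\phi_1,\phi_2,\dots$ be an orthonormal basis of $L^2(\bar p)$ consisting of bounded functions. There is $J$ such that the following holds for all small $\tau>0$. Let $\xi\in[-\tau,\tau]^J$ have density $\prod_j\tau^{-1}\cos^2(\pi\xi_j/2\tau)$, and put*
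$$
w_\xi=\bar p\Big(1+\sum_{j\le J}\xi_j\phi_j\Big).
$$
*Let $u$ be a random function, independent of $\xi$, with $\int u=0$ and $|u|\le\epsilon\bar p$. Then the law $\Gamma$ of $w_\xi+u$ satisfies*
$$
\mathrm{mmse}(\Gamma)\ge\frac{(1-2\epsilon)^2\,(V(G,\bar p)-\epsilon)}{m+\pi^2/\tau^2}.
$$

**Lemma 5.** *Let $\Gamma$ be a law on $\mathcal P$, and let $\Gamma_M$ be the empirical measure of $M$ independent draws from $\Gamma$. Then, for every $n\le\infty$,*
$$
R(N,n,m)\ge(1-N/M)\,\mathrm{mmse}(\Gamma)-\mathbb E\,\mathrm{mmse}(\Gamma_M).
$$

We now construct the fine patterns. Let $w\in\mathcal P$ be a step function, and take a finer dyadic grid with $D$ cubes. In each cube, identify the range of the first coordinate with a circle. Choose a uniformly placed arc of relative length $(w-a)/(b-a)$, independently for different cubes. The *texture* $\widetilde w$ equals $b$ where the first coordinate lies in the arc, and equals $a$ elsewhere. It has two properties.

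- **(T1)** The functions $\widetilde w$ and $w$ have the same integral over every cube. Hence $\widetilde w\in\mathcal P$ and $\int\widetilde w\log(\widetilde w/w)=\theta^*-\mathrm{KL}(w)$. Moreover, $\|f_{\widetilde w}-f_w\|_\infty\le\omega_D$, where $\omega_D\to0$ depends only on the modulus of continuity of $h_G$.
- **(T2)** At points in distinct cubes, the values of $\widetilde w$ are independent, and their means are the values of $w$.

A *collision* occurs if two sample points share a cube. For $j$ points drawn independently from densities in $\mathcal P$, it has probability at most $bj^2/D$.

**Lemma 6.** *Let $\vartheta,\eta>0$ and $M\le e^{\vartheta m}$. Let $w_1,\dots,w_M\in\mathcal P$ be step functions with $\mathrm{KL}(w_l)\le\theta^*-\vartheta-2\eta$. For fixed probability weights $\nu_l$ and independent textures, put $\widetilde\Gamma=\sum_l\nu_l\delta_{\widetilde w_l}$. Then*
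$$
\mathbb E\,\mathrm{mmse}(\widetilde\Gamma)\le8e^{-cm}+4bm^2/D,
$$
*where $c$ depends only on $\eta,a,b$.*

### 5.4 Convergence Rates Results

All theorems are stated under the assumptions of Subsection 5.2. The first one answers the first question of Section 3 in the negative.

**Theorem 7.** *There is a sequence $\epsilon_m\to0$ such that, for all finite $N\ge1$ and all finite $n\ge3$,*
$$
\frac{V_0-\epsilon_m}{m}\le R(N,n,m)\le\frac{V_0}{m}+\frac{C}{\sqrt N}.
$$

Exact knowledge of the sources helps, but at first only through the constant.

**Theorem 8.** *If $m\to\infty$ and $m^{-1}\log N\to\theta\in(0,\theta^*)$, then $mR(N,\infty,m)\to V_\theta$.*

**Theorem 9.** *Let $\Phi(N,m)=\min_{0\le t\le1}e^{(m+1)\Lambda(t)}N^{-t}$. For all $N,m\ge1$,*
$$
c\,m^{-3}\,\Phi(N,m)\le R(N,\infty,m)\le C\,m\,\Phi(N,m).
$$
*The rule $g_{\rm lik}$ satisfies the upper bound even without (M1).*

The lower bounds above use rough densities, which (M2) permits. To see what smoothness changes, fix $s,B>0$ and replace $\mathcal P$ by the Hölder class $\mathcal P_s=\{p\in\mathcal P:\|p-1\|_{C^s}\le B\}$. Let $R_s$ be the resulting minimax excess risk.

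**Theorem 10.** *Let $r=m^{d/(2s+d)}$.*

*(a) If $m\to\infty$, $N/m^2\to\infty$, $\log N=o(r)$ and $3\le n\le\infty$, then*
$$
mR_s(N,n,m)\to\sup_{G\in\mathcal G,\ p\in\mathcal P_s}V(G,p).
$$

*(b) There is $C$ such that $\log N\ge Cr$ and $n\ge m+1$ imply $R_s(N,n,m)\le Ce^{-r}$.*

## 6 Numerical Example

We evaluate the constants in a simple case. Let $d=1$, $a=1/2$ and $b=2$, and let $k(x,x')=\exp(-2\sin^2(\pi(x-x')))$ be the periodic kernel. The function $\cos(2\pi\,\cdot)$ is an eigenfunction of $k$ with positive eigenvalue, so some slope has the profile $h_G(x,x')=\cos(2\pi x')$. Take $\mathcal G=\{G\}$. Then
$$
\rho=\tfrac13,\qquad\theta^*=\tfrac13\log2,\qquad\Lambda(1)=\log\tfrac32,\qquad\Lambda'(1)=\tfrac79\log2 .
$$

Here $V(G,p)$ is the variance of $\cos(2\pi x')$ under $p$. The uniform density gives $V_{\theta^*}=1/2$. The variance is largest when $p=2$ on the third of $[0,1]$ where $\cos^2(2\pi x')$ is largest. This gives $V_0=\frac12+\frac{3\sqrt3}{8\pi}\approx0.707$.

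| Source information | Minimax excess risk for large $m$ |
|---|---|
| finite $n\ge3$, any $N\gg m^2$ | $\approx0.707/m$ |
| $n=\infty$, $N=2^{\alpha m}$, $0<\alpha<1/3$ | $v/m$, with $v$ falling from $0.707$ to $0.5$ as $\alpha$ grows |
| $n=\infty$, $N=2^{\alpha m}$, $\alpha>1/3$ | exponentially small in $m$ |
| $n=\infty$, $N=2^{\alpha m}$, $\alpha>7/9$ | $(3/2)^m/N$, up to powers of $m$ |

For $m=100$, the asymptotic threshold $2^{m/3}$ is about $10^{10}$ domains.

## 7 Conclusion and Future Work

Bounds that vanish with the number of domains cannot be transferred from the idealized risk to the risk at a finite target sample. With finite source samples and enough domains to learn the operator, evaluating it at the empirical embedding is asymptotically minimax optimal, including the constant. Improving on the order $1/m$ takes exponentially many exactly known sources, or superpolynomially many sources with smooth marginals.

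We have not determined the behavior at $\theta=\theta^*$, the power of $m$ in Theorem 9, or the constant in the threshold of Theorem 10. We have also not optimized the term $N^{-1/2}$ in Theorem 7. Its proof allows it to be replaced by the excess idealized risk of any estimator with values in $\mathcal G$.

## 8 Proofs

**Proof of Lemma 1.** Put $v=(1,h_G)\in\mathbb R\oplus\mathcal H$ and $Z_j=(y,-\Psi_j)\otimes(y,-\Psi'_j)$. The loss equals $\langle v\otimes v,Z_j\rangle$, and both factors are bounded. Uniformly in $G$, the empirical and the expected loss therefore differ by at most $C\|N^{-1}\sum_iZ_j^{(i)}-\mathbb EZ_j\|$.

An average of $N$ independent centered Hilbert space variables of norm at most $C$ has norm above $u$ with probability at most $2e^{-Nu^2/(2C^2)}$ (Pinelis, 1994, Theorem 3.5). A union bound over $j$ and integration over $u$ finish the proof. ∎

**Proof of Lemma 2.** Fix $z$. Put $L_i=p_i(z)/q(z)$ and $F_i=f_{P^{(i)}}(x)-g^*(z)$. These pairs are i.i.d., with $\mathbb EL_i=1$, $\mathbb EL_iF_i=0$ and $|F_i|\le2$. By Bayes' formula,
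$$
\Delta:=\mathbb E[L_1\min(1,L_1/N)]=\mathbb E[\min(1,L/N)\mid z]\le1.
$$
Define
$$
S=\frac1N\sum_iL_i1_{\{L_i\le N\}},\qquad U=\frac1N\sum_iL_iF_i1_{\{L_i\le N\}} .
$$
We have $|\mathbb ES-1|\le\Delta$ and $\operatorname{Var}S\le\Delta$. Likewise, $|\mathbb EU|\le2\Delta$ and $\operatorname{Var}U\le4\Delta$. Hence $\mathbb E(S-1)^2\le2\Delta$ and $\mathbb EU^2\le8\Delta$.

Let $e=g_{\rm lik}(z)-g^*(z)$, so that $|e|\le2$. Some $L_i$ exceeds $N$ with probability at most $N\,\mathbb P(L_1>N)\le\Delta$. Otherwise $U=Se$, that is, $e=U+(1-S)e$, and so $e^2\le2U^2+8(1-S)^2$. Thus $\mathbb Ee^2\le4\Delta+16\Delta+16\Delta$. Integrate against $q$ over $A$. ∎

**Proof of Lemma 3.** The case $t=0$ is trivial. For $t>0$, let $\ell$ be the affine function that agrees with $u^{1+t}$ at $a$ and $b$. Then $\ell(1)=e^{\Lambda(t)}$. By strict convexity, $u^{1+t}\le\ell(u)$ on $[a,b]$ and $\ell(0)<0$. Consequently, $p^\sharp=\ell(p)/\ell(1)$ is a probability density, and
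$$
p=\lambda p^\sharp+1-\lambda,\qquad\lambda=\frac{\ell(1)}{\ell(1)-\ell(0)}\in(0,1).
$$
With the probability density $v(z)=\int p^\sharp(z)\,d\Gamma(p)$, Jensen's inequality gives
$$
\mathbb EL^t=\iint\frac{p(z)^{1+t}}{q(z)^t}\,d\Gamma(p)\,dz\le e^{(m+1)\Lambda(t)}\int vq^{-t}\le e^{(m+1)\Lambda(t)}\Big(\int\frac vq\Big)^t .
$$

It remains to bound $\int v/q$. Let $T$ be the $(m+1)$-fold tensor power of the operator $f\mapsto\lambda f+(1-\lambda)\int f$ on $L^2(\mathcal X)$. Then $q=Tv$. The operator $T$ is self-adjoint and positive semidefinite, and it fixes constants. Hence $\langle f,Tf\rangle\ge(\int f)^2$ for all $f$. It also preserves the pointwise order.

For $j\in\mathbb Z$, let $A_j=\{e^{j-1}<q\le e^j\}$ and $v_j=v1_{A_j}$. Then
$$
\Big(\int v_j\Big)^2\le\langle v_j,Tv_j\rangle\le\langle v_j,q\rangle\le e^j\int v_j .
$$
So $\int v_j\le e^j$, and $\int_{A_j}v/q\le e$. Since $a^{m+1}\le q\le b^{m+1}$, at most $(m+1)\log(b/a)+2$ of the sets $A_j$ are nonempty. Thus $\int v/q\le Cm$. ∎

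**Proof of Lemma 4.** Put $\gamma_j(x)=\int h_G(x,\cdot)\phi_j\bar p$ and $\gamma=(\gamma_j)_{j\le J}$. By Parseval's identity and monotone convergence, we can choose $J$ with $\int|\gamma|^2\bar p\ge V(G,\bar p)-\epsilon$. Take $\tau$ so small that $|\sum_j\xi_j\phi_j|\le\epsilon$, and condition on $u$.

The density $p=w_\xi+u$ is at least $(1-2\epsilon)\bar p$. The Fisher information of one point about $\xi$ is therefore
$$
\int\frac{\bar p^2}{p}\,\phi\phi^\top\preceq(1-2\epsilon)^{-1}I.
$$
The Fisher information of the prior is $(\pi^2/\tau^2)I$.

Fix $x$. The value $f_p(x)$ is affine in $\xi$ with gradient $\gamma(x)$. We apply the van Trees argument (Gill and Levit, 1995). Let $S$ be the derivative in $\xi$, in the direction $\gamma(x)$, of the joint log-density of $(\xi,x_1,\dots,x_m)$. Integration by parts gives $\mathbb E[(g(z)-f_p(x))S]=|\gamma(x)|^2$. The information bounds give $\mathbb ES^2\le|\gamma(x)|^2(m+\pi^2/\tau^2)/(1-2\epsilon)$. By the Cauchy–Schwarz inequality,
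$$
\mathbb E\,(g(z)-f_p(x))^2\ge\frac{(1-2\epsilon)|\gamma(x)|^2}{m+\pi^2/\tau^2}.
$$
Finally, bound the density of the test point from below by $(1-2\epsilon)\bar p$ and integrate over $x$. ∎

**Proof of Lemma 5.** Draw $p_1,\dots,p_M$ from $\Gamma$ and use the meta-distribution given by $\Gamma_M$. The sources and the target then have independent uniform indices. With probability at least $1-N/M$, the target index differs from all source indices. Given such indices, the target density has law $\Gamma$ and is independent of the sources.

Hence every learner satisfies $\mathbb E\,\mathrm{err}_{\Gamma_M}(\widehat g)\ge(1-N/M)\,\mathrm{mmse}(\Gamma)$. Apply Eq. (4), and bound the supremum over $E$ from below by the average over $\Gamma_M$. ∎

**Proof of Lemma 6.** Call an index $l$ accepted if
$$
\prod_{j\le m}\frac{\widetilde w_l(x_j)}{w_l(x_j)}\ge e^{(\vartheta+\eta)m}.
$$
Predict $f_{\widetilde w_l}(x)$ for the first accepted index, and $0$ if there is none. The squared error is at most $4$, and it vanishes if exactly the true index is accepted.

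For the true index, condition on its texture. The logarithms of the factors are i.i.d. and bounded in absolute value by $\log(b/a)$. By (T1), their mean is at least $\vartheta+2\eta$. By Hoeffding's inequality, this index is rejected with probability at most $e^{-cm}$.

The texture of any other index is independent of the sample. For a sample without collision, its product has mean one by (T2). By Markov's inequality and a union bound, some wrong index is accepted with probability at most $e^{-\eta m}+bm^2/D$. ∎

**Proof of the lower bounds in Theorems 7 and 8.** Put $\theta=0$ in the case of Theorem 7.

**Step 1: A prior on coarse shapes.** Fix $G\in\mathcal G$, a density $p\in\mathcal P$ with $\mathrm{KL}(p)\le\theta^*-\theta$, and a small $\epsilon>0$. Let $\bar p$ be obtained by averaging $(1-\epsilon)p+\epsilon$ over the cubes of a dyadic grid. By Eq. (2) and uniform continuity, $V(G,\bar p)\ge V(G,p)-C\epsilon$ if the grid is fine enough. Also $a<\bar p<b$, and convexity gives $\mathrm{KL}(\bar p)\le(1-\epsilon)(\theta^*-\theta)$.

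Apply Lemma 4 with $u=0$ and a basis of step functions. Put $\eta=\epsilon(\theta^*-\theta)/6$. For small $\tau$, all $w_\xi$ are step functions in $\mathcal P$ on a common grid, and $\mathrm{KL}(w_\xi)\le\theta^*-\theta-3\eta$. Thus Lemma 6 applies to them with $\vartheta=\theta+\eta$. Their law $\Gamma$ satisfies
$$
\liminf_{m\to\infty}m\,\mathrm{mmse}(\Gamma)\ge V(G,p)-C\epsilon, \tag{5}
$$
with $C$ independent of $\epsilon$.

**Step 2: Finite source samples.** Round each coordinate of $\xi$ towards zero to a multiple of $m^{-3}$. This gives a law $\Gamma'=\sum_{l\le M}\nu_l\delta_{w_l}$ with $M=O(m^{3J})$. Rounding changes $f_{w_\xi}$ by $O(m^{-3})$, and it changes the law of $z$ by $O(m^{-2})$ in total variation. Hence $\mathrm{mmse}(\Gamma')\ge\mathrm{mmse}(\Gamma)-O(m^{-2})$.

Give each $w_l$ an independent texture, and run any learner on the resulting $\widetilde\Gamma$. Consider the joint density of the $N+1$ domain indices and all $Nn+m+1$ inputs, averaged over the textures. By (T2), outside the collision set it equals the corresponding density under $\Gamma'$. By (T1), replacing each $f_{\widetilde w_l}$ by $f_{w_l}$ changes the conditional law of the source labels by at most $Nn\,\omega_D$ in total variation. It changes the squared error by at most $4\omega_D$.

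Under $\Gamma'$, the learner has error at least $\mathrm{mmse}(\Gamma')$. Therefore
$$
\mathbb E\,\mathrm{err}_{\widetilde\Gamma}(\widehat g)\ge\mathrm{mmse}(\Gamma')-C\frac{(Nn+m+1)^2}{D}-CNn\,\omega_D .
$$
For large $m$ we have $M\le e^{\vartheta m}$. Combine Eq. (4) with Lemma 6 and let $D\to\infty$. This gives
$$
R(N,n,m)\ge\mathrm{mmse}(\Gamma)-O(m^{-2})-8e^{-cm},
$$
where the right side does not depend on $N$ or $n$.

**Step 3: Exactly known sources.** Let $\Gamma^D$ be the law of $\widetilde w_\xi$ when both $\xi$ and the texture are random. By (T2), outside the collision set the joint density of $(\xi,z)$ is the same as under $\Gamma$. With (T1), this gives $\liminf_{D\to\infty}\mathrm{mmse}(\Gamma^D)\ge\mathrm{mmse}(\Gamma)$.

Apply Lemma 5 to $\Gamma^D$ with $M=mN$. In the setting of Theorem 8, $M\le e^{\vartheta m}$ for large $m$. Bound the subtracted term by Lemma 6, conditionally on the $M$ values of $\xi$. Letting $D\to\infty$ yields
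$$
R(N,\infty,m)\ge(1-1/m)\,\mathrm{mmse}(\Gamma)-8e^{-cm}.
$$

In Steps 2 and 3, now use Eq. (5), let $\epsilon\to0$, and take the supremum over $G$ and $p$. ∎

**Proof of the upper bounds in Theorems 7 and 8.**

**Step 1: The linear rule.** If $n=\infty$, the learner simulates three points from each source. Given the source data and the target density $p$,
$$
\mathbb E\,(g_{\rm lin}(z)-f_p(x))^2=\|\widehat G\mu_p-G\mu_p\|_{L^2(p)}^2+\frac{V(\widehat G,p)}m . \tag{6}
$$
By (M1), the average of the first term over $p$ is the excess loss of $\widehat G$ for the criterion in Eq. (3). By Lemma 1, its expectation is at most $C/\sqrt N$. With Eq. (4), this completes the proof of Theorem 7.

**Step 2: The test.** Fix $0<\epsilon<\theta/3$. From now on, $\bar p$ is the average of the target density over the cubes of a fixed grid. By Eq. (2) and equicontinuity, we can choose the grid so that $|V(G,p)-V(G,\bar p)|\le\epsilon$ for all $G$ and $p$.

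Let $\widehat p$ be the histogram on this grid, and let $A=\{\mathrm{KL}(\widehat p)\le\theta^*-\theta+2\epsilon\}$. The map $\mathrm{KL}$ is uniformly continuous on the finite-dimensional simplex of histograms. By Hoeffding's inequality, $|\mathrm{KL}(\widehat p)-\mathrm{KL}(\bar p)|\le\epsilon$ outside an event of probability $Ce^{-cm}$. All rules are bounded, so this event contributes at most $Ce^{-cm}$ below.

**Step 3: The excess risk on $A$.** Since $A$ is determined by $z$, the contribution of $A$ to $\mathbb E(g_{\rm lin}-g^*)^2$ is at most $\mathbb E[(g_{\rm lin}(z)-f_p(x))^21_A]$. Up to the exceptional event, $A$ implies $\mathrm{KL}(\bar p)\le\theta^*-\theta+3\epsilon$, which is a condition on $p$ alone. By Eq. (6), the contribution is at most
$$
\frac{V_{\theta-3\epsilon}+\epsilon}m+\frac C{\sqrt N}+Ce^{-cm}.
$$

**Step 4: The excess risk off $A$.** By Lemma 2, it suffices to bound the expectation of $\min(1,L/N)$ on the event $\mathrm{KL}(\bar p)\ge\theta^*-\theta+\epsilon$. Since $z$ has density $q$, every finite set $W$ of densities and every $\zeta>0$ satisfy
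$$
\mathbb P\Big(q(z)\le\zeta\max_{w\in W}w(z)\Big)\le\zeta|W|. \tag{7}
$$
Choose a finite $W\subset\mathcal P$ such that each $\bar p$ has some $w\in W$ with $|\log(\bar p/w)|\le\epsilon/4$. On the event considered,
$$
\int p\log\frac pw\le\mathrm{KL}(p)-\mathrm{KL}(\bar p)+\frac\epsilon4\le\theta-\frac{3\epsilon}4 .
$$
By Hoeffding's inequality, $p(z)/w(z)\le e^{(m+1)(\theta-\epsilon/2)}$ except with probability $e^{-cm}$. Eq. (7) with $\zeta=e^{-(m+1)\epsilon/4}$ then gives $L\le e^{(m+1)(\theta-\epsilon/4)}$ except with probability $Ce^{-cm}$. As $N=e^{(\theta+o(1))m}$, the contribution is exponentially small.

**Step 5: Removing the margin.** We have shown that $\limsup mR(N,\infty,m)\le V_{\theta-3\epsilon}+\epsilon$. Suppose $\mathrm{KL}(p)\le\theta^*-\theta+3\epsilon$. Mix $p$ with the uniform density, giving the latter weight $3\epsilon/(\theta^*-\theta+3\epsilon)$. The mixture has $\mathrm{KL}\le\theta^*-\theta$, and $V$ changes by $O(\epsilon)$. Hence $V_{\theta-3\epsilon}\to V_\theta$ as $\epsilon\to0$. ∎

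**Proof of Theorem 9.** The upper bound follows from Lemmas 2 and 3, because $\min(1,u)\le u^t$ for $t\in[0,1]$. For the lower bound, put $m'=m+1$.

**Step 1: Construction.** By (G3), there are $G\in\mathcal G$ and a step function $\phi$ such that
$$
\int\phi=0,\qquad|\phi|\le\tfrac14\min(1-a,b-1),\qquad\gamma(x):=\int h_G(x,\cdot)\phi\not\equiv0 .
$$
Let $M=2N$. Draw independent uniform signs $\sigma_1,\dots,\sigma_M$, and let $p_l$ be an independent texture of $1+\sigma_l\phi/m'$. Use the uniform law on $p_1,\dots,p_M$.

Fix $z$ without collision and put $L_l=p_l(z)$. The pairs $(\sigma_l,L_l)$ are i.i.d. Let $L_0$ be a product of $m'$ independent factors, each equal to $b$ with probability $\rho$ and to $a$ otherwise. Given $\sigma_l$, the factors of $L_l$ are independent by (T2). Their probabilities differ from $\rho$ and $1-\rho$ by relative amounts of at most $1/(4m')$. So the conditional law of $L_l$ has a density in $[1/2,2]$ with respect to the law of $L_0$. It follows that $\mathbb EL_l\le2$ and $\operatorname{Var}(\sigma_l\mid L_l)\ge1/2$.

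**Step 2: Unseen signs.** We have $q(z)=M^{-1}\sum_lL_l$. Writing $f_1$ for the regression function of the uniform density, (T1) gives
$$
\Big|g^*(z)-f_1(x)-\frac{\gamma(x)}{m'}\,\frac{\sum_l\sigma_lL_l}{\sum_lL_l}\Big|\le\omega_D .
$$
Let $\mathcal U$ be the set of indices that do not occur among the sources. It is independent of the signs and textures, and $|\mathcal U|\ge M/2$.

Condition on the source indices, the signs and textures outside $\mathcal U$, the learner's randomness, and all $L_l$. Then $\widehat g(z)$ and $q(z)$ are fixed, while the signs in $\mathcal U$ are independent with variances at least $1/2$. Up to an additive term $O(\omega_D)$, we obtain
$$
\mathbb E\big[q(z)(\widehat g(z)-g^*(z))^2\big]
\ge\frac{\gamma(x)^2}{2m'^2}\,\mathbb E\frac{\sum_{l\in\mathcal U}L_l^2}{M\sum_lL_l}
\ge\frac{\gamma(x)^2}{4m'^2}\,\mathbb E\frac{L_1^2}{L_1+4N}.
$$
The last inequality uses symmetry and Jensen's inequality in $\sum_{l\ge2}L_l$. Note that $L_1/(L_1+4N)\ge\frac15\min(1,L_1/N)$. Integrating over $z$ and letting $D\to\infty$ gives
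$$
R(N,\infty,m)\ge\frac{\|\gamma\|_{L^2}^2}{40\,m'^2}\ \mathbb E\big[L_0\min(1,L_0/N)\big]. \tag{8}
$$

**Step 3: Change of measure.** Let $t$ attain the minimum in $\Phi$, and put $Z=\log(L_0/N)$. Let $\mathbb E_t$ denote expectation after reweighting by $L_0^{1+t}e^{-m'\Lambda(t)}$. Then
$$
\mathbb E\big[L_0\min(1,L_0/N)\big]=\Phi(N,m)\ \mathbb E_t\min\big(e^{-tZ},e^{(1-t)Z}\big).
$$
We have $\mathbb E_tZ=m'\Lambda'(t)-\log N$. By optimality of $t$, this is zero if $0<t<1$, nonnegative if $t=0$, and nonpositive if $t=1$.

Under the reweighted law, the number of factors equal to $b$ is binomial. Its mode is within one of its mean and has probability at least $1/(m'+1)$. At the mode, $|Z-\mathbb E_tZ|\le\log(b/a)$, so in all three cases the minimum above is at least $a/b$. Inserting this in Eq. (8) proves the claim. ∎

**Proof of Theorem 10.** *(a)* The upper bound follows from Eq. (6). For the lower bound, fix $G\in\mathcal G$, $p\in\mathcal P_s$ and a small $\epsilon>0$. Put $\bar p=(1-\epsilon)p+\epsilon$, and take a basis of polynomials in Lemma 4.

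Split $\mathcal X$ into $D=\lceil m^{1/(2s+d)}\rceil^d\asymp r$ equal cubes. Let $\psi\ne0$ be a smooth function with integral zero and compact support in $(0,1)^d$. Let $\psi_Q$ be its copy on the cube $Q$, obtained by rescaling the argument. With independent uniform signs $\sigma_Q$, put
$$
u=\delta\sum_Q\sigma_Q\psi_Q,\qquad\delta=c_0D^{-s/d}.
$$
Then $\|u\|_{C^s}\le Cc_0$. For small $c_0$ and $\tau$, chosen independently of $m$, we have $w_\xi+u\in\mathcal P_s$ and $|u|\le\epsilon\bar p$. So the law $\Gamma$ of $w_\xi+u$ satisfies Eq. (5). Lemma 5 holds for $R_s$ with the same proof. Taking $M=mN$, it remains to show that $\mathbb E\,\mathrm{mmse}(\Gamma_M)=o(1/m)$.

Estimate the target index by maximum likelihood from $x_1,\dots,x_m$. A wrong index $l'$ is at least as likely as the true index $l$ with probability at most
$$
\Big(\int\sqrt{p_lp_{l'}}\Big)^m\le\exp\Big(-\frac{m\|p_l-p_{l'}\|_{L^2}^2}{8b}\Big).
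$$
Condition on $p_l$ and on the parameter $\xi$ of $p_{l'}$. On each cube $Q$, at least one of the two signs puts $p_{l'}$ at $L^2(Q)$-distance at least $\delta\|\psi_Q\|_{L^2}$ from $p_l$. Moreover, $m\delta^2\|\psi_Q\|_{L^2}^2\ge c$. Averaging over the signs bounds the right side by $((1+e^{-c})/2)^D\le e^{-cr}$. Hence $\mathbb E\,\mathrm{mmse}(\Gamma_M)\le4Me^{-cr}$. This is $o(1/m)$, because $\log M=o(r)$.

*(b)* For $0<\delta\le1$, the class $\mathcal P_s$ contains a $\delta$-net in the supremum norm with at most $\exp(C\delta^{-d/s})$ elements (van der Vaart and Wellner, 1996, Theorem 2.7.1). Let $W$ be such a net for $\delta=\sqrt{r/m}$, so that $|W|\le e^{Cr}$. If $w\in W$ is nearest to $p$, then
$$
\mathbb E\big[p(z)/w(z)\mid p\big]\le(1+\delta^2/a)^{m+1}\le e^{2r/a}.
$$
Eq. (7) with $\zeta=e^{-r}/|W|$ now gives
$$
\mathbb E\min(1,L/M)\le e^{-r}+\frac{e^{2r/a}}{\zeta M}\le2e^{-r}
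$$
for some $M\le e^{Cr}$ that does not depend on $E$.

Apply Lemma 2 with $M$ sources to the noise-free model with the same $G$ and $\Gamma$, which has the same $g^*$. It shows that there are $p_1,\dots,p_M\in\mathcal P_s$ for which the rule
$$
z\mapsto\frac{\sum_lp_l(z)\,G\mu_{p_l}(x)}{\sum_lp_l(z)} \tag{9}
$$
has excess risk at most $72e^{-r}$. Replace each $p_l$ by its nearest element in a fixed net of mesh $e^{-r}/m$. This multiplies each $p_l(z)$ by $\exp(O(e^{-r}))$ and changes $G\mu_{p_l}$ by $O(e^{-r})$. So it changes the rule uniformly by $O(e^{-r})$.

The number $K$ of $M$-tuples from this net satisfies $\log K\le CM(me^r)^{d/s}\le e^{Cr}$. For each tuple, Eq. (9) has the form $\langle h_G,\Psi(z)\rangle$, where $\Psi(z)$ is an average of kernel sections of $\mathcal H$ and hence bounded. Since $n\ge m+1$, each source provides an independent copy of $(z,y)$. By Lemma 1, least squares over all tuples and all $G\in\mathcal G$ has excess risk at most $Ce^{-r}+C\sqrt{e^{Cr}/N}$. This is $O(e^{-r})$ once $\log N$ exceeds a large enough multiple of $r$. ∎

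## References

F. Bachoc, L. Béthune, A. González-Sanz, and J.-M. Loubes. Improved learning theory for kernel distribution regression with two-stage sampling. arXiv:2308.14335, 2023.

M. Bastani Parizi, E. Telatar, and N. Merhav. Exact random coding secrecy exponents for the wiretap channel. *IEEE Transactions on Information Theory*, 63, 2017.

G. Blanchard, G. Lee, and C. Scott. Generalizing from several related classification tasks to a new unlabeled sample. *Advances in Neural Information Processing Systems*, 24, 2011.

G. Blanchard, A. A. Deshmukh, Ü. Dogan, G. Lee, and C. Scott. Domain generalization by marginal transfer learning. *Journal of Machine Learning Research*, 22, 2021.

S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability*, 28, 2018.

M. H. A. Davis. Capacity and cutoff rate for Poisson-type channels. *IEEE Transactions on Information Theory*, 26, 1980.

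L. Devroye. Any discrimination rule can have an arbitrarily bad probability of error for finite sample size. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 4, 1982.

R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

M. Hayashi. General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. *IEEE Transactions on Information Theory*, 52, 2006.

M. Holzleitner, S. V. Pereverzyev, and W. Zellinger. Domain generalization by functional regression. arXiv:2302.04724, 2023.

W. Jiang and C.-H. Zhang. General maximum likelihood empirical Bayes estimation of normal means. *Annals of Statistics*, 37, 2009.

Y. M. Kabanov. The capacity of a channel of the Poisson type. *Theory of Probability and Its Applications*, 23, 1978.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22, 1994.

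Y. Polyanskiy and Y. Wu. Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943, 2021.

A. Raventós, M. Paul, F. Chen, and S. Ganguli. Pretraining task diversity and the emergence of non-Bayesian in-context learning for regression. *Advances in Neural Information Processing Systems*, 36, 2023.

H. Robbins. An empirical Bayes approach to statistics. *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability*, 1, 1956.

Z. Szabó, B. K. Sriperumbudur, B. Póczos, and A. Gretton. Learning theory for distribution regression. *Journal of Machine Learning Research*, 17, 2016.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

S. Yan and F. Yao. Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468, 2026.
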